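# A constant-factor approximation for *k*-median with facility-dependent priorities of bounded width

Claude

*Autonomous unpublished manuscript*

Dear editor,

In clustering with priorities, every client asks for a grade of service and may use only facilities that offer this grade or a better one. Sites usually differ in what they can offer: a village can host a clinic but not a hospital, and the price of a hospital depends on its location. Such differences are well understood when any number of facilities may be opened. Constant-factor approximations go back to Ravi and Sinha [1], and Luo [2] recently obtained a ratio below 1.853 even with outliers.

Much less is known under a hard limit on the facilities. Kumar and Sabharwal [3] obtained a constant ratio for two priorities. Zhang et al. [4] gave a $(6.6743+\epsilon)$-approximation for any number of priorities, assuming that every site offers every priority at a price independent of the site. Their rounding needs this assumption, because it replaces several facilities by one opened at the highest of their priorities. Without priorities, $k$-median has a $(1+2/e+\epsilon)$-approximation [5], and its knapsack version has constant-factor approximations [6, 7]. (The "priorities" of [8] are radius bounds, a different notion.) When there are many priorities and they depend on the facility, the best ratio we are aware of is the logarithmic one that follows from tree embeddings [9].

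We give a constant ratio for this case. We also determine which partial orders of priorities admit one.

**Definition 1** ($k$-median with facility-dependent priorities, $k$-MFP)**.** The input consists of clients $\mathcal D$ and facilities $\mathcal F$ in a metric space with distance $c$, a finite partially ordered set $\mathcal P$ of priorities, and a budget $k$. Points may coincide. Client $j$ has a priority $g(j)\in\mathcal P$ and a weight $d_j\ge0$. Facility $i$ has an opening cost $f_i\ge0$, a size $a_i\ge0$, and a downward closed set $\mathcal P_i\subseteq\mathcal P$ of priorities that it can serve. For $S\subseteq\mathcal F$, let $c(j,S)=\min\{c(j,i):i\in S,\ g(j)\in\mathcal P_i\}$. We seek a set $S$ of total size $a(S)\le k$ that can serve every client and minimizes
$$f(S)+\sum_{j\in\mathcal D}d_j\,c(j,S).$$

The *width* $w$ of $\mathcal P$ is the size of its largest antichain, so a total order has $w=1$. The problem of [4] has $w=1$, unit sizes, and one facility for each pair of a site and a priority. With an antichain of $w$ services and one facility for each site and set of services, we get the $k$-median version of service installation costs [10], with site-dependent prices. Let $N$ denote the input length.

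**Theorem 1.** $k$-MFP has a deterministic $O(w^{10})$-approximation algorithm that runs in time $N^{O(w)}$ and never exceeds the budget. For totally ordered priorities, the running time is polynomial and the ratio is below 5300, whatever the number of priorities.

**Theorem 2.** For every fixed $\mathcal P$ of sufficiently large width $w$, it is NP-hard to approximate $k$-MFP within $\Omega(\log w)$, even with unit sizes, unit weights and no opening costs (see Appendix E for the proof).

**Corollary 1.** Assume P $\ne$ NP. For any class of finite partial orders, $k$-MFP with priorities from this class has a polynomial-time constant-factor approximation if and only if the class has bounded width.

Our constants are large, and they do not improve the ratio of [4] on the instances treated there. We handle one budget, not a separate budget for each priority. The exact dependence of the best ratio on $w$ remains open.

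***Our algorithm.*** The relaxation of [4] takes the following form here, with a variable $x_{ij}$ only when $g(j)\in\mathcal P_i$:
$$\min\ \sum_i f_iy_i+\sum_{i,j}d_jc(j,i)x_{ij}\quad\text{s.t.}\quad \sum_i x_{ij}=1\ \ \forall j,\quad 0\le x_{ij}\le y_i,\quad \sum_i a_iy_i\le k.\tag{LP1}$$
It cannot be rounded at constant loss, even if we allow a constant number of extra facilities as Li and Svensson [11] do.

**Proposition 1.** For all integers $k\ge1$ and $e\ge0$, there is an instance with $w=1$ and unit sizes in which LP1 has value at most $3(e+1)/(k+e)$, while every solution with at most $k+e$ facilities costs at least 1 (see Appendix A for the proof).

The gap arises because LP1 can meet the budget by mixing in a tiny fraction of a very expensive solution. We therefore work with mixtures in which *every* solution is cheap. We can optimize over such mixtures on a tree, and we adapt the tree to the instance by adding cutting planes.

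Cutting on coverage variables follows Chakrabarty and Negahbani [12] and Anegg et al. [13]. Requiring an open facility in a group of nearby balls follows the matched bundles of Charikar and Li [14]. Scanning by decreasing priority is standard; see, e.g., [2]. The main new step is Lemma 3, an exchange argument whose loss does not grow with the depth of the tree.

Using Dilworth's theorem, partition $\mathcal P$ into $w$ chains in polynomial time. Let $h_s(i)$ be the number of elements of chain $s$ in $\mathcal P_i$. Let $h_s(S)=\max_{i\in S}h_s(i)$, with $h_s(\emptyset)=0$. If $g(j)$ is the $\ell$-th smallest element of chain $s$, then $i$ can serve $j$ exactly when $h_s(i)\ge\ell$.

We solve a more general covering problem on a set $\mathcal Q$ of *requests*. A request $q$ is a point of the metric space with a radius $r_q\ge0$, a chain $s(q)$, a level $\ell(q)\in\{1,\dots,|\mathcal P|\}$, and a penalty $\pi_q\ge0$. Define
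$$F_q^\rho=\{i\in\mathcal F: c(q,i)\le\rho r_q,\ h_{s(q)}(i)\ge\ell(q)\},\qquad V_\rho(S)=f(S)+\sum_{q:\,S\cap F_q^\rho=\emptyset}\pi_q,$$
and write $F_q=F_q^1$.

**Theorem 3.** There is $\alpha=O(w^{10})$, with $\alpha=252$ for $w=1$, such that the following holds. Given $B>0$, a deterministic $N^{O(w)}$-time algorithm either finds $S$ with $a(S)\le k$ and $V_\alpha(S)\le21B$, or correctly reports that no $S$ has $a(S)\le k$ and $V_1(S)\le B$.

To prove it, round all opening costs and penalties down to multiples of $B/(|\mathcal F|+|\mathcal Q|)$. This lowers every $V_\rho(S)$ by at most $B$. After rescaling, we may assume that costs and penalties are integers and that $B=|\mathcal F|+|\mathcal Q|$. It now suffices to achieve $V_\alpha(S)\le20B$.

Consider a rooted tree whose leaves are the facilities. We use the same letter for a node and its set of leaves. A *test* is a triple $(X,s,\ell)$ with $X$ a node, and $S$ *passes* it if $h_s(S\cap X)\ge\ell$. Let $M=4w-2$.

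**Lemma 1.** Let $\mathcal U$ be a set of requests $q$ with $F_q\neq\emptyset$. In polynomial time we can build a tree, a set of *hard* tests with at most one per node, and a test $(X_q,s(q),\ell_q)$ for each $q\in\mathcal U$, such that the following hold (see Appendix B for the proof).

(a) We have $\ell_q\ge\ell(q)$, and every facility of $X_q$ is within distance $\alpha r_q$ of $q$.

(b) Either the test of $q$ is hard, or $q$ is declared *soft*, in which case $\ell_q=\ell(q)$ and $F_q\subseteq X_q$.

(c) If $(X,s,\ell)$ is hard, then $X$ has exactly $M$ children. Each child $Y$ contains $F_{q(Y)}$ for some $q(Y)\in\mathcal U$ of chain $s$ and level at least $\ell$.

In (c), we call $Y$ a *witness* and $(Y,s,\ell)$ its *witness test*. Let $\chi_Y(S)$ be 1 if $S$ fails this test and 0 otherwise. A set is *safe* if it passes all hard tests. Its *tree cost* $\Phi(S)$ is $f(S)$ plus the penalties of the soft requests whose tests it fails. Lemma 1 gives
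$$\Phi(S)\le V_1(S)\ \text{ for every }S,\qquad V_\alpha(S)\le\Phi(S)+\sum_{q\notin\mathcal U}\pi_q\ \text{ for safe }S.\tag{1}$$

**Lemma 2.** In time $N^{O(w)}$ we can minimize $a(S)$ over the safe sets with $\Phi(S)\le13B$. Given $\gamma,u_Y\ge0$, we can also minimize $\gamma a(S)+\sum_Yu_Y\chi_Y(S)$ over all sets with $\Phi(S)\le B$, in time $N^{O(w)}$ times a polynomial in the length of $(\gamma,u)$ (see Appendix C for the proof).

**Lemma 3.** Suppose that a distribution $\mu$ on the sets $S$ with $\Phi(S)\le B$ satisfies $\mathbb E_\mu a(S)\le k$, and $\mathbb E_\mu\chi_Y(S)\le1/6$ for every witness $Y$. Then some safe set has $a(S)\le k$ and $\Phi(S)\le13B$ (see Appendix D for the proof).

The algorithm maintains a polytope, initially
$$\Pi=\Big\{z\in[0,1]^{\mathcal Q}:\ \sum_q\pi_qz_q\le B,\ \ z_q=1\text{ whenever }F_q=\emptyset\Big\},$$
and repeats the following steps.

1. If $\Pi$ is empty, report failure. Otherwise let $z$ be its point of minimum Euclidean norm, and apply Lemma 1 to $\mathcal U=\{q:z_q\le1/7\}$.
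2. If there is a safe $S$ with $\Phi(S)\le13B$ and $a(S)\le k$, return it.
3. Find $\gamma,u\ge0$ satisfying the following system, and report failure if there are none:
$$\sum_Yu_Y=1,\qquad \sum_Yu_Y\chi_Y(S)+\gamma\,(a(S)-k)\ge\frac16\quad\text{for all }S\text{ with }\Phi(S)\le B.\tag{LP2}$$
4. Add the inequality $\sum_Yu_Yz_{q(Y)}\ge1/6$ to $\Pi$.

The requests outside $\mathcal U$ have total penalty at most $7B$. By (1), a returned set has $V_\alpha(S)\le20B$.

Next, suppose that some $S^*$ has $a(S^*)\le k$ and $V_1(S^*)\le B$. We show that failure is never reported. Let $z^*_q$ be the indicator of $S^*\cap F_q=\emptyset$. Initially $z^*\in\Pi$, and $\Phi(S^*)\le B$ in every iteration by (1).

If Step 2 does not return, the distribution in Lemma 3 does not exist. By Farkas' lemma, there are then $\gamma,u\ge0$ with
$$\sum_Yu_Y\big(\chi_Y(S)-\tfrac16\big)+\gamma\,(a(S)-k)>0\quad\text{for all }S\text{ with }\Phi(S)\le B.$$
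Taking $S=S^*$ shows that $u\ne0$, so rescaling gives a solution of LP2. Every solution of LP2 satisfies $\sum_Yu_Y\chi_Y(S^*)\ge1/6$. Lemma 1(c) gives $\chi_Y(S^*)\le z^*_{q(Y)}$, so $z^*$ remains in $\Pi$.

To bound the number of iterations, let $z$ and $z'$ be consecutive points from Step 1. All $q(Y)$ lie in $\mathcal U$, so some coordinate of $z'$ exceeds that of $z$ by at least $1/6-1/7=1/42$. Since $z$ minimizes the norm over a convex set containing $z'$,
$$\|z'\|^2\ge\|z\|^2+\|z'-z\|^2\ge\|z\|^2+42^{-2}.$$
There are therefore $O(|\mathcal Q|)$ iterations.

Step 1 solves a convex quadratic program, which takes polynomial time [15]. Step 2 uses Lemma 2. The same lemma separates over LP2, so the ellipsoid method solves LP2 [16]. The solution has length bounded by a fixed polynomial in $N$, because LP2 depends on $z$ only through $\mathcal U$. This proves Theorem 3.

We now deduce Theorem 1. Fix $B$. For each client $j$, let $0=t_0<t_1<\dots<t_n$ list zero and its distances to the facilities that can serve it. Create the following requests at $j$, all with the chain and level of $g(j)$:

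- for each $1\le p\le n$, one of radius $t_{p-1}$ and penalty $d_j(t_p-t_{p-1})$;
- one of radius $t_n$ and penalty $22B$.

For a feasible solution, $V_1$ equals its cost. So Theorem 3 returns a set $S$ whenever $B\ge\mathrm{OPT}$. A returned set serves every client, since it pays no penalty of $22B$. If $p$ is the least index with $\alpha t_p\ge c(j,S)$, then the requests of $j$ contribute $d_jt_p\ge d_jc(j,S)/\alpha$ to $V_\alpha(S)$. Hence $S$ costs at most $21\alpha B$.

Let $\sigma$ be the least positive number among 1, the $f_i$ and the $d_jc(j,i)$. Start with $B=\sigma/(22\alpha)$, multiply it by 1.001 until it exceeds the sum of these numbers, and keep the best set returned. If $\mathrm{OPT}=0$, the first run returns a set of cost below $\sigma$, hence of cost zero. Otherwise the ratio is at most $1.001\cdot21\alpha$, which is below 5300 when $\alpha=252$. This proves Theorem 1.

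Theorem 3 also covers other objectives. Using $t_p^2$ in the penalties gives an $O(\alpha^2)$-approximation for squared distances. Using one request per client, with a guessed common radius and penalty $22B$, gives an $\alpha$-approximation for minimizing $\max_jc(j,S)$. That objective is NP-hard to approximate within $\Omega(w)$ (Appendix E), so polynomial growth of $\alpha$ in Theorem 3 is necessary unless P = NP.

**Supporting information** Appendixes A–E follow the references.

## References

1. Ravi R, Sinha A. Multicommodity facility location. In: Proceedings of SODA, 2004. 342–349
2. Luo H. Exact-quota facility location: a transfer framework and three approximation guarantees. 2026. arXiv:2611.18262
3. Kumar A, Sabharwal Y. The priority k-median problem. In: Proceedings of FSTTCS, 2007. 71–83
4. Zhang Z, Feng Q L, Xu J H, Wang J X. An approximation algorithm for k-median with priorities. Sci China Inf Sci, 2021, 64: 150104
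5. OpenAI. The approximation threshold for metric k-median. Preprint, 2026. github.com/openai/math
6. Kumar A. Constant factor approximation algorithm for the knapsack median problem. In: Proceedings of SODA, 2012
7. Gupta A, Moseley B, Zhou R. Structural iterative rounding for generalized k-median problems. 2020. arXiv:2009.00808
8. Bajpai T, Chekuri C. Bicriteria approximation algorithms for priority matroid median. In: Proceedings of APPROX/RANDOM, 2023
9. Fakcharoenphol J, Rao S, Talwar K. A tight bound on approximating arbitrary metrics by tree metrics. J Comput Syst Sci, 2004, 69: 485–497
10. Shmoys D B, Swamy C, Levi R. Facility location with service installation costs. In: Proceedings of SODA, 2004. 1088–1097
11. Li S, Svensson O. Approximating k-median via pseudo-approximation. SIAM J Comput, 2016, 45: 530–547
12. Chakrabarty D, Negahbani M. Generalized center problems with outliers. ACM Trans Algorithms, 2019, 15
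13. Anegg G, Angelidakis H, Kurpisz A, Zenklusen R. A technique for obtaining true approximations for k-center with covering constraints. Math Program, 2022, 192: 3–27
14. Charikar M, Li S. A dependent LP-rounding approach for the k-median problem. In: Proceedings of ICALP, 2012
15. Kozlov M K, Tarasov S P, Khachiyan L G. The polynomial solvability of convex quadratic programming. USSR Comput Math Math Phys, 1980, 20: 223–228
16. Grötschel M, Lovász L, Schrijver A. Geometric Algorithms and Combinatorial Optimization. Springer, 1988
17. Chlebík M, Chlebíková J. Complexity of approximating bounded variants of optimization problems. Theor Comput Sci, 2006, 354: 320–338

## Appendix A  Proof of Proposition 1

Let $L=k+e+1$, let the priorities be $1<\dots<L$, and work on the real line. At each point $L^\ell$, $1\le\ell\le L$, place a client of priority $\ell$ and weight $L^{-\ell}/(L-1)$. Also place there a free facility $i_\ell$ serving the priorities up to $\ell$. At 0, place a facility $i_0$ of cost 1 serving all priorities.

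Let $\theta=(e+1)/(L-1)$. Open $i_0$ to extent $\theta$ and every other facility to extent $1-\theta$. The total opening is $k$, and the cost is $\theta(1+L/(L-1))\le3\theta$.

An integral solution with at most $L-1$ facilities omits some $i_\ell$ with $\ell\ge1$. If it opens $i_0$, it pays 1. Otherwise the client at $L^\ell$ must travel at least $L^{\ell+1}-L^\ell$, which costs at least 1. ∎

## Appendix B  Proof of Lemma 1

We grow a forest from the leaves and add a common root at the end. First, put each class of coinciding facilities under one node. A request of radius zero is soft, with its test at the class containing $F_q$.

Fix a base $b$, specified below. Stage $t\in\mathbb Z$ handles the requests of $\mathcal U$ with $b^{t-1}<r_q\le b^t$. We run the nonempty stages in increasing order and write $r=b^t$.

The roots at the start of a stage are its *atoms*. The *closure* of $q$ is the set of atoms that meet $F_q$. To *wrap* some current roots means to make them the children of a new node. Each stage creates a number of nodes linear in its number of requests, so the construction is polynomial.

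### The case $w=1$

Let $b=12$. We maintain that atoms have diameter at most $5r/3$.

During a stage we keep disjoint sets of atoms called *clusters*, each either active or finished. An active cluster is the union of the closures of its requests, and these closures intersect pairwise. Its diameter is therefore at most $4r+3(5r/3)=9r$. Each finished cluster has one hard test.

Scan the requests $q$ of the stage by nonincreasing level, and apply the first rule that fits.

1. If the closure of $q$ meets a finished cluster, give $q$ the hard test of that cluster.
2. If it meets at least two active clusters, wrap each of two such clusters, and then wrap the two new nodes. Put a hard test of level $\ell(q)$ on the last node and give this test to $q$. The union of the two clusters becomes a finished cluster.
3. Otherwise add $q$ and its closure to the active cluster that the closure meets, or start a new cluster if there is none. If the cluster has an earlier request $q'$ whose closure is disjoint from that of $q$, do the following. Wrap each of these two closures, wrap the two new nodes, and put a hard test of level $\ell(q)$ on the last node. Then wrap the whole cluster and declare it finished.

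At the end, wrap each remaining active cluster. Each request added by Rule 3 is soft, with its test at the node wrapping its cluster.

Properties (b) and (c), with $M=2$, hold by construction and by the scanning order. So does $\ell_q\ge\ell(q)$. Every cluster has diameter at most $9r+2r+9r=20r=5(12r)/3$, which preserves the invariant. Finally, $X_q$ lies in a cluster that meets $F_q$. Its facilities are thus within $21r<252r_q$ of $q$, which proves (a).

### The case $w\ge2$

Set
$$m=wM,\qquad b=240wm^2,\qquad \alpha=b^2=O(w^{10}),\qquad \Delta=40wm^2r=br/6.$$
We maintain that atoms have diameter at most $r$. Then every facility in the closure of $q$ is within $2r$ of $q$. Call two requests *adjacent* if their distance is at most $3r$. Nonadjacent requests have disjoint closures.

*Forming groups.* For each chain separately, scan its requests $q$ in the stage by nonincreasing level.

- If $q$ is within $3\Delta$ of the leader of an existing group of this chain, *attach* $q$ to that group.
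- Otherwise *keep* $q$. If it is more than $6r$ from all earlier representatives of the chain, make it a *representative*.
- If $q$ has just become a representative, and at least $m^2$ representatives of the chain (including $q$) lie within $\Delta$ of it, choose $m^2$ of them as the *members* of a new *group* with *leader* $q$.

Leaders of one chain are more than $3\Delta$ apart. Hence members of different groups of one chain are more than $\Delta$ apart.

Moreover, no chain has $m^2+1$ representatives that are pairwise within $\Delta$. Otherwise the $m^2$-th of them in scanning order would have become a leader, and the last one would have been attached.

*Components are small.* Consider the adjacency graph on the kept requests of all chains. We claim that any two requests in one component are within $\Delta$.

Suppose that a path leads from $q$ to a request at distance more than $\Delta$. For each $p=0,\dots,wm^2$, the path contains a request whose distance from $q$ lies in $[16rp,16rp+3r]$. Each kept request is within $6r$ of a representative. So for each $p$, some representative has its distance from $q$ in $[16rp-6r,16rp+9r]$.

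These intervals are disjoint, so we obtain $wm^2+1$ distinct representatives. They are pairwise within $32rwm^2+18r\le\Delta$. One chain contains $m^2+1$ of them, a contradiction.

It follows that a component contains members of at most one group per chain. Define its *block* to be the union of the closures of its requests. Different blocks are disjoint.

*Creating nodes.* Call a group *concentrated* if some component contains at least $m$ of its members, and assign it to one such component. Call the other groups *spread*. Each spread group has members in at least $m$ components.

First consider a component and the at most $w$ concentrated groups assigned to it. From each such group, greedily choose $M$ members in the component, keeping all chosen requests pairwise nonadjacent. This is possible: fewer than $wM=m$ requests have been chosen before any step, and each of them excludes at most one member of a given group, since members are more than $6r$ apart. Wrap the closure of each chosen member. Then, for each group, wrap its $M$ new nodes to obtain the *node of the group*.

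Next, wrap every block.

Finally, any $p$ spread groups have members in at least $pm/w=pM$ components. By Hall's theorem, we can give each spread group $M$ components that contain members of it, using no component twice. Wrap their $M$ blocks to obtain the node of the group.

*Assigning tests.* The node of each group gets a hard test with the chain and level of its leader. Attached requests get the test of their group. Kept requests are soft, with their tests at their blocks.

Members of a group have level at least that of its leader, and attached requests have level at most that of the leader. This gives (b), (c) and $\ell_q\ge\ell(q)$.

Every facility of a block is within $\Delta+2r$ of each request of its component. Every facility in the node of a group is therefore within $2\Delta+2r\le3\Delta$ of the leader, and within $6\Delta$ of each attached request. Since $6\Delta=br<b^2r_q$, property (a) holds. All new roots have diameter at most $6\Delta=br$, which preserves the invariant. ∎

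## Appendix C  Proof of Lemma 2

For a node $X$, let $\Phi_X(S)$ be $f(S\cap X)$ plus the penalties of the soft requests whose tests lie at or below $X$ and are failed by $S$. It depends only on $S\cap X$. Tests above $X$ depend on $S\cap X$ only through the vector $(h_s(S\cap X))_{s\le w}$, which takes at most $(|\mathcal P|+1)^w$ values.

For each node, each such vector, and each integer value of $\Phi_X$ up to $13B$, store the minimum contribution of the subtree to the objective. A leaf has two options, open or closed. At an internal node, merge the children one at a time, taking coordinatewise maxima of vectors and adding costs and objective values. The resulting vector determines the outcome of every test at the node. Add the penalties of the failed soft requests to the tree cost.

For the first problem, delete the states that fail a hard test. For the second, add $u_Y$ to the objective at each failed witness test, and accept at the root only tree costs up to $B$. Since $B=|\mathcal F|+|\mathcal Q|$, there are $N^{O(w)}$ arithmetic operations. ∎

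## Appendix D  Proof of Lemma 3

At each leaf add a *dummy* facility with opening cost 0, size $k+1$, and $h_s=|\mathcal P|$ for all $s$. In this proof sets may contain dummies, and a node contains the dummies of its leaves. We use $\Phi_X$ as defined in Appendix C.

Consider the distributions $\nu$ such that

- (i) every set in the support is safe and has tree cost at most $13B$;
- (ii) $\mathbb E_\nu\Phi\le B$;
- (iii) $\mathbb E_\nu\chi_Y\le1/6$ for every witness $Y$.

They form a compact set. It is nonempty, because the set of all dummies passes every test and has tree cost 0. Choose such a $\nu$ that minimizes $\mathbb E_\nu a$.

If $\mathbb E_\nu a\le k$, some set in the support has size at most $k$. That set contains no dummy, and the lemma follows. So assume $\mathbb E_\nu a>k$. We will mix a little of $\mu$ into $\nu$ and restore (i) by exchanging subtrees, which contradicts minimality.

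Write $\tau(Y)=\mathbb E_\nu\Phi_Y$. If $Y_1,Y_2,\dots$ are pairwise incomparable nodes of the tree, then (ii) gives
$$\sum_p\tau(Y_p)\le B.\tag{2}$$

**Claim 1.** Suppose that $S$ fails a hard test $(X,s,\ell)$. Then there are a set $R$ in the support of $\nu$ and a child $Y$ of $X$, with $\Phi(R)\le6B$ and $\Phi_Y(R)\le6\tau(Y)$, such that
$$S'=(S\setminus Y)\cup(R\cap Y),\qquad R'=(R\setminus Y)\cup(S\cap Y)$$
have the following properties. The set $S'$ passes $(X,s,\ell)$. Among the tests not at or below $Y$, the set $S'$ passes all those that $S$ passes, and $R'$ passes all those that $R$ passes.

*Proof.* For each chain $s'\ne s$, mark a child of $X$ in which $h_{s'}(S\cap X)$ is attained. Draw $R$ from $\nu$, and for every chain $s'$, mark a child in which $h_{s'}(R\cap X)$ is attained. At most $2w-1$ children are marked.

Draw $Y$ uniformly from the $4w-2$ children, independently of $R$. It is marked with probability at most $1/2$. By (iii), $R$ fails the witness test of $Y$ with probability at most $1/6$. By Markov's inequality, each of the events $\Phi(R)>6B$ and $\Phi_Y(R)>6\tau(Y)$ has probability strictly below $1/6$. So some pair $(R,Y)$ avoids all four events.

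For this pair, $h_s(S'\cap X)\ge\ell>h_s(S\cap X)$. Marked children are untouched, so no other value $h_{s'}(S\cap X)$ decreases, and no value $h_{s'}(R\cap X)$ decreases. This preserves the tests passed at $X$ and its ancestors. Tests at nodes incomparable with $Y$ are unaffected. ∎

At or below $Y$, the two sets swap the outcomes of their tests. An exchange therefore preserves their total size and total opening cost, and it does not increase the number of sets that fail any given test. It also satisfies
$$\Phi(S')\le\Phi(S)+6\tau(Y),\qquad \Phi(R')\le6B+\Phi_Y(S).\tag{3}$$

Now fix $S_0$ in the support of $\mu$, and start a list containing only $S_0$. Process the nodes that carry hard tests, ancestors before descendants. At node $X$, apply Claim 1 to each listed set $S$ that fails the hard test. Replace $S$ by $S'$, append $R'$ to the list, and record $R$ as a *donor*. Both $S'$ and $R'$ pass the test at $X$, so the process is finite.

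**Claim 2.** At the end, every listed set is safe and has tree cost at most $13B$.

*Proof.* When we exchange at a child $Y$ of $X$, no processed node is at or below $Y$. Donors are safe. By Claim 1 and induction, all listed sets therefore pass the hard tests of all processed nodes. This proves safety.

We next check the following invariant. For every node $Z$ that is yet to be processed, each listed set either agrees with $S_0$ on $Z$, or passes all hard tests at or below $Z$. This holds initially, and donors satisfy the second alternative. In an exchange at $Y$, such a node $Z$ is either at or below $Y$, or incomparable with it. The restrictions of the two sets to $Z$ are accordingly swapped or unchanged, so the invariant persists.

Hence a set $S$ that fails at $X$ agrees with $S_0$ on $X$, and $\Phi_Y(S)=\Phi_Y(S_0)\le B$. By (3), every set has tree cost at most $7B$ when it enters the list. Its cost then grows by at most $6\tau(Y)$ for each node $Y$ at which it receives part of a donor.

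For one entry of the list, these nodes $Y$ are pairwise incomparable. Indeed, after receiving at $Y$, the entry passes all hard tests at or below $Y$, and all proper ancestors of $Y$ have been dealt with. By induction, its later exchanges occur only at nodes incomparable with $Y$, and they leave its part in $Y$ unchanged. By (2), its final cost is at most $7B+6B$. ∎

Let $\lambda_{S_0}$ be the signed measure that gives $+1$ to each entry of the final list and $-1$ to each donor, counted with multiplicity. Its total mass is 1. Summing over the exchanges gives, for every witness $Y$,
$$\sum_S\lambda_{S_0}(S)\,a(S)=a(S_0),\qquad \sum_S\lambda_{S_0}(S)\,\Phi(S)\le\Phi(S_0),\qquad \sum_S\lambda_{S_0}(S)\,\chi_Y(S)\le\chi_Y(S_0).\tag{4}$$
Define
$$\nu'=(1-\epsilon)\,\nu+\epsilon\sum_{S_0}\mu(S_0)\,\lambda_{S_0}.$$
All donors lie in the support of $\nu$, so $\nu'$ is a probability distribution for sufficiently small $\epsilon>0$. It satisfies (i) by Claim 2. It satisfies (ii) and (iii) by (4) and the assumptions on $\mu$. But
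$$\mathbb E_{\nu'}a=(1-\epsilon)\,\mathbb E_\nu a+\epsilon\,\mathbb E_\mu a<\mathbb E_\nu a,$$
which contradicts the choice of $\nu$. ∎

## Appendix E  Proof of Theorem 2

We use the following known result [17]. There is a constant $\eta>0$ such that, given a cubic graph $G=(V,E)$ and an integer $k$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $k$ or more than $(1+\eta)k$. We may assume $k\ge|E|/3$, since no vertex cover is smaller.

Let $R=\lfloor\log_2w\rfloor-2$. In the line graph of $G$, at most $4(2^R-1)<w$ other edges lie within distance $R$ of any edge. We can therefore greedily color $E$ with the elements of an antichain of size $w$, so that distinct edges of one color are more than $R$ apart in the line graph.

Give each edge length 2, and use the shortest-path metric truncated at $2R+1$. At the midpoint of each edge, place a client whose priority is the color of the edge. At each vertex, place a free facility of size 1 that serves the downward closure of the colors of its edges. This closure contains no other color, because the colors form an antichain.

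A client is at distance 1 from the endpoints of its edge. It is at distance at least $2R+1$ from every other facility that can serve it.

If $G$ has a vertex cover of size at most $k$, the optimum is $|E|$. In the other case, any set of at most $k$ vertices leaves more than $\eta k\ge\eta|E|/3$ edges uncovered. Every solution then costs more than $(2R+1)\eta|E|/3$. The gap is $\Omega(\log w)$. ∎

For the objective $\max_jc(j,S)$, take $R=\lfloor(w-1)/3\rfloor$ instead, and first replace each edge of $G$ by a path of $2R+1$ edges. This raises the vertex cover number by exactly $R|E|$. Now at most $3R<w$ other edges lie within line-graph distance $R$ of any edge, so the same construction applies with budget $k+R|E|$. The optimum is 1 if $G$ has a vertex cover of size at most $k$, and at least $2R+1=\Omega(w)$ otherwise.
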